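\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\xh}{\hat{x}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{A Variance Penalty for Sparsity Within and Across Correlated Groups, and a Sharp Threshold for Recovery by Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise term in the penalty of Bayram and Bulek is, up to a factor, the least variance of a random signal with a prescribed mean and at most one non-zero per group. We study the penalty that this description defines for an arbitrary signal model. Let $\kappa$ be the ratio of the upper and lower restricted eigenvalue bounds of the observation operator on combinations of $m+1$ model signals. We prove that if $\kappa<m+1$ and the parameters are set from these bounds, every stationary point of the penalized least squares cost recovers the signal up to a noise term. An averaged thresholding iteration reaches the same accuracy at a linear rate. Earlier global guarantees for arbitrary models that we know of need $\kappa<3$. The threshold is sharp: for every $\kappa>m+1$, any algorithm that accesses the model only through its nearest-point map needs exponentially many calls in the worst case.

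We give two applications. In regression with Gaussian noise, known groups and at most one active variable per group, we obtain the fast prediction rate under a condition that involves only the correlations across groups. For large enough coefficients, the only stationary point is the least squares fit on the true support. In deconvolution from $2f+1$ consecutive frequencies, the iteration recovers spikes at any spacing above $1/(f+1)$, with a contraction factor that does not depend on the grid.
\end{abstract}

\section{Introduction}

In many sparse estimation problems, the candidate components come in groups whose members have almost the same response, and at most one member of a group is present. Neighboring shifts of a seismic wavelet form such a group, and so do tightly linked genetic markers. For signals with few active groups and few non-zeros in each, Bayram and Bulek \cite{BB} proposed the penalty
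\begin{equation}\label{eqn:BB}
\gamma\sum_g\ \sum_{i<j\text{ in }g}|x_i\,x_j|+\lambda\|x\|_1,
\end{equation}
where $g$ runs over non-overlapping groups (our $\gamma$ is their $\lambda\gamma$). They obtained good results with it in a badly conditioned deconvolution problem. The cost in that problem is not convex, and their analysis does not say whether the point reached by their algorithm is near the true signal.

In this paper, we give conditions under which a penalty of this type has no bad stationary points. We start from a probabilistic reading of \eqref{eqn:BB}. Let $\M\subset\R^p$ be any non-empty set of admissible signals, called the model. Let $Q(v)=v^TKv$ be a quadratic form, and let $\psi\ge0$ be a function on $\M$. For $x\in\conv\M$, define
\begin{equation}\label{eqn:P}
P(x)=\inf\Bigl\{\frac{\gamma}{2}\,\E\,Q(X-x)+\E\,\psi(X)\ :\ X\text{ is a random element of }\M,\ \E X=x\Bigr\}.
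\end{equation}
This is \eqref{eqn:BB} when $\M$ allows one non-zero per group, $K=I$ and $\psi=\lambda\|\cdot\|_1$. Given $y=H\xs+w$ with $\xs\in\M$, we consider the cost
\begin{equation}\label{eqn:D}
D(x)=\frac12\|y-Hx\|^2+P(x).
\end{equation}

Suppose that $\alpha Q(v)\le\|Hv\|^2\le\beta Q(v)$ on combinations of $m+1$ model signals, and let $\kappa=\beta/\alpha$. Our main results are the following.
\begin{itemize}
\item If $\kappa<m+1$, then for a suitable $\gamma$ all stationary points of $D$ are close to $\xs$. A thresholding iteration with a long gradient step and heavy averaging reaches the same accuracy at a linear rate, from any starting point in $\M$ (Thm.~\ref{thm:main}). For $K=I$ and $\psi=0$, the iteration uses only the nearest-point map of $\M$, and recovery is exact when $w=0$.
\item If $\kappa>m+1$, there are models on which every algorithm that uses only the nearest-point map needs exponentially many calls, even when $w=0$ (Thm.~\ref{thm:lower}).
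\end{itemize}
Thus any condition number can be handled, for any model with a computable nearest-point map, provided that the bounds hold on combinations of about $\kappa$ signals.

The freedom to choose $K$ is what makes this useful when responses are almost collinear. If $K$ is the block diagonal part of $H^TH$, the term $|x_ix_j|$ in \eqref{eqn:BB} becomes $|x_ix_j|-K_{ij}x_ix_j$, and the correlations within a group drop out of the hypothesis. We then obtain the prediction error of best subset selection in polynomial time, up to a factor that depends only on the conditioning across groups (Thm.~\ref{thm:reg}).

\subsection*{Related Work}

The penalty \eqref{eqn:BB} was extended to overlapping groups in \cite{Bay,SG}. Non-separable penalties matched to $H^TH$ appear in \cite{SB}, where the aim is a convex cost. The penalty in \cite{TSF} uses pairwise weights that grow with the correlation, and is analyzed under a restricted eigenvalue condition. Our weights instead vanish as two signed columns approach each other.

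For $K=I$, the construction \eqref{eqn:P} is known, up to closure, as the quadratic envelope \cite{Car}. Uniqueness of its sparse stationary points is studied for ordinary sparsity in \cite{CGO}. A variance term also appears in $Q$-aggregation \cite{DRZ} and in the variational objective of \cite{WSCS}. We do not claim the construction itself as new.

Projected gradient descent is the standard method for general models \cite{BCDH,Blu}. It converges globally if $\kappa<2$ on differences of model signals \cite{GD}. The usual contraction argument (see e.g.\ \cite{ORS}) gives $\kappa<3$ on sums of three elements of a union of subspaces. These correspond to the cases $m=1,2$ of our threshold. Larger condition numbers have been treated by assuming a good initialization and a regular constraint set \cite{BH}. They have also been treated by thresholding to a larger sparsity or rank \cite{JTK,JRD,LB,AS}, which uses the structure of those particular models. For sparse vectors, \cite{LB,AS} already achieve an order linear in $\kappa$. We know of no such result for arbitrary models, and of no lower bound that covers all algorithms based on projections.

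Our iteration has the form of the Frank--Wolfe variants in \cite{AHHL,GW}, whose linear rates are proved for convex programs under strong convexity or quadratic growth. The new step is to add the variance of the iterate to the cost. This lets us use Maurey's sampling argument, as is done for restricted eigenvalues in \cite{RZ,Oli}, and so work with restricted bounds alone. Our noise term is an offset supremum in the sense of \cite{LRS}.

In sparse regression, all stationary points of suitable separable non-convex penalties are accurate under restricted strong convexity \cite{LW}. That condition degenerates for almost collinear columns. The Lasso, and separable penalties in general, can then have slow rates \cite{Bel,ZWJ}. The preconditioning methods of \cite{KKMR1,KKMR2} apply to a known covariance with a dependency graph of low treewidth or with few outlying eigenvalues. Here the covariance within each group is unknown and arbitrary.

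\subsection*{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of non-zeros, and $x^{(g)}$ for the part of $x$ in group $g$. The matrix $K$ is symmetric. The form $Q$ will be non-negative on $\M-\M$, but it need not be positive semi-definite.

Random elements of $\M$ take finitely many values. If $X$ has mean $x$, we set $V(X)=\E\,Q(X-x)$. For an independent copy $X'$ and any vector $s$,
\begin{equation}\label{eqn:var}
V(X)=\tfrac12\,\E\,Q(X-X'),\qquad \E\,Q(X-s)=Q(x-s)+V(X).
\end{equation}

We call $\xh\in\conv\M$ a stationary point if
\[
\liminf_{\eta\downarrow0}\ \eta^{-1}\bigl[D(\xh+\eta(x-\xh))-D(\xh)\bigr]\ge0\quad\text{for all }x\in\conv\M .
\]
Local minimizers and fixed points of forward-backward splitting are stationary.

\subsection*{Outline}

Section~\ref{sec:pen} studies the penalty, its stationary points and the algorithm, and shows that the threshold is sharp. Section~\ref{sec:reg} treats regression with correlated groups, and Section~\ref{sec:dec} treats deconvolution. Section~\ref{sec:conc} concludes.

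\section{A Variance Penalty}\label{sec:pen}

\subsection{The Penalty for Non-Overlapping Groups}

We first evaluate \eqref{eqn:P} in the case that motivates it. For an integer $k\ge1$, let $\M_k$ be the set of vectors with at most one non-zero in each group and at most $k$ non-zeros in total. Let $K$ be block diagonal with respect to the groups, with unit diagonal. Set $b_g=\|x^{(g)}\|_1$ and
\[
W(x)=\sum_g\ \sum_{i<j\text{ in }g}\bigl(|x_ix_j|-K_{ij}\,x_ix_j\bigr)=\frac12\Bigl(\sum_g b_g^2-Q(x)\Bigr).
\]

\begin{prop}\label{prop:form}
Let $\lambda\ge0$.
\begin{enumerate}[(a)]
\item If $\M=\M_p$ and $\psi=\lambda\|\cdot\|_1$, then $P(x)=\gamma W(x)+\lambda\|x\|_1$.
\item If $\M=\M_k$ and $\psi=\lambda\|\cdot\|_0$, then, with the convention $0/0=0$,
\begin{equation}\label{eqn:Pk}
P(x)=\gamma W(x)+\min_{0\le\theta_g\le1,\ \sum_g\theta_g\le k}\ \sum_g\Bigl[\frac{\gamma}{2}\Bigl(\frac{b_g^2}{\theta_g}-b_g^2\Bigr)+\lambda\theta_g\Bigr].
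\end{equation}
\end{enumerate}
\begin{proof}
On the model, $Q(s)=\sum_g\|s^{(g)}\|_1^2$. Therefore $V(X)=\sum_g\E\|X^{(g)}\|_1^2-Q(x)$. Let $\theta_g$ be the probability that $X^{(g)}\ne0$. By the Jensen and Cauchy--Schwarz inequalities,
\[
b_g^2\le\bigl(\E\|X^{(g)}\|_1\bigr)^2\le\theta_g\,\E\|X^{(g)}\|_1^2 .
\]
Also $\E\|X\|_1\ge\|x\|_1$ and $\E\|X\|_0=\sum_g\theta_g$. This gives `$\ge$' in both parts.

Conversely, the polytope of feasible $\theta$ has $0/1$ vertices. So there is a random set of at most $k$ groups that contains $g$ with probability $\theta_g$. In each selected group with $b_g>0$, pick $i$ with probability $|x_i|/b_g$ and set $X_i=\sign(x_i)\,b_g/\theta_g$. Set all other entries to zero. For a minimizing $\theta$, this $X$ has mean $x$ and attains \eqref{eqn:Pk}. With all $\theta_g=1$, it attains (a).
\end{proof}
\end{prop}

Part (a) with $K=I$ is \eqref{eqn:BB}. In \eqref{eqn:Pk}, the first term acts within groups and the second across groups. For $\lambda=0$, the second term is built from the $k$-support norm \cite{AFS} of $(b_g)$. For $k=p$, it is the minimax concave penalty \cite{Zha} applied to each $b_g$.

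\subsection{A Condition on the Observation Operator}

We now return to an arbitrary model. The condition we need is a lower bound on $H$ that tolerates a fraction of the variance.

\begin{defn}
Let $0<\alpha\le\beta$ and $0\le\rho<1$. We say that $H$ is $(\alpha,\beta,\rho)$-stable if, for all $s,s'\in\M$ and all random elements $X$ of $\M$,
\begin{align}
\|H(s-s')\|^2&\le\beta\,Q(s-s'),\label{eqn:U}\\
\|H(\E X-s)\|^2&\ge\alpha\,\bigl[Q(\E X-s)-\rho\,V(X)\bigr].\label{eqn:L}
\end{align}
We write $\kappa=\beta/\alpha$ and $\delta=1-\rho$.
\end{defn}

Note that \eqref{eqn:U} and \eqref{eqn:var} imply $V(X)\ge0$. Although \eqref{eqn:L} involves the whole convex hull of $\M$, it follows from a bound on short averages.

\begin{lem}\label{lem:maurey}
Suppose that \eqref{eqn:U} holds, and that $\|Hv\|^2\ge\alpha Q(v)$ whenever
\[
v=\frac{s_1+\cdots+s_m}{m}-s_0,\qquad s_0,\ldots,s_m\in\M .
\]
If $1\le\kappa<m+1$, then $H$ is $(\alpha,\beta,\rho)$-stable with $\rho=(\kappa-1)/m$.
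\begin{proof}
Let $x=\E X$ and $U=\E\|H(X-x)\|^2=\frac12\E\|H(X-X')\|^2$. By \eqref{eqn:U}, $U\le\beta V(X)$. Take $s_1,\ldots,s_m$ to be independent copies of $X$, and take expectations in the hypothesis. This gives
\[
\|H(x-s_0)\|^2+\frac{U}{m}\ge\alpha\Bigl[Q(x-s_0)+\frac{V(X)}{m}\Bigr],
\]
and \eqref{eqn:L} follows.
\end{proof}
\end{lem}

\subsection{Stationary Points and a Convergent Algorithm}

Let $H$ be $(\alpha,\beta,\rho)$-stable. We set
\begin{equation}\label{eqn:par}
\gamma=\alpha(1+\rho),\qquad\eta=\frac{\delta}{8\kappa},\qquad\mu=\frac{1}{\gamma+\eta\beta},\qquad q=1-\frac{\delta^2}{16\kappa}.
\end{equation}
Starting from any $x^0\in\M$, the algorithm computes
\begin{subequations}\label{eqn:alg}
\begin{align}
s^t&\in\arg\min_{s\in\M}\ \langle Hx^t-y,Hs\rangle+\frac{1}{2\mu}\,Q(s-x^t)+\psi(s),\label{eqn:thr}\\
x^{t+1}&=(1-\eta)\,x^t+\eta\,s^t .
\end{align}
\end{subequations}
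We assume that the minimum in \eqref{eqn:thr} is attained. For $K=I$ and $\psi=0$, the point $s^t$ is a nearest point of $\M$ to $x^t+\mu H^T(y-Hx^t)$. The step $\mu$ is of order $1/\alpha$, rather than the usual $1/\beta$.

Fix any $\xs\in\M$ and let $w=y-H\xs$. The noise and $\psi$ enter the bounds through
\begin{equation}\label{eqn:eps}
L(s)=\langle w,H(s-\xs)\rangle+\psi(\xs)-\psi(s),\qquad
\varepsilon=\sup_{s\in\M}\Bigl[L(s)-\frac{\alpha\delta}{8}\,Q(s-\xs)\Bigr]\ge0 .
\end{equation}
Let $\nu$ be any seminorm with $\nu(s-\xs)^2\le Q(s-\xs)$ for all $s\in\M$. If $K\succeq0$, we may take $\nu=\sqrt Q$. We measure the error by
\[
\Er(x)=\max\bigl\{\|H(x-\xs)\|^2,\ \alpha\,\nu(x-\xs)^2\bigr\}.
\]

\begin{thm}\label{thm:main}
Suppose that $H$ is $(\alpha,\beta,\rho)$-stable and the parameters are as in \eqref{eqn:par}.
\begin{enumerate}[(a)]
\item Every stationary point $\xh$ of $D$ satisfies $\Er(\xh)\le4\varepsilon/\delta$.
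\item The iterates \eqref{eqn:alg} satisfy
\[
\Er(x^t)\le3\,q^t\Bigl[\frac12\|y-Hx^0\|^2+\psi(x^0)\Bigr]+\frac{8\varepsilon}{\delta}.
\]
\item If $\varepsilon=0$, then $\xs$ is a global minimizer of $D$.
\end{enumerate}
\end{thm}

The proof works with random elements instead of their means. For $X$ with mean $x$, define
\[
F(X)=\frac12\|y-Hx\|^2+\frac\gamma2V(X)+\E\,\psi(X),\qquad G(X)=\|H(x-\xs)\|^2+\gamma V(X).
\]
Then $D(x)$ is the infimum of $F(X)$ over all $X$ with mean $x$, and
\begin{equation}\label{eqn:FG}
F(X)-F(\xs)=\tfrac12G(X)-\E L(X).
\end{equation}
Since $\gamma-\alpha\rho=\alpha$, \eqref{eqn:L} and \eqref{eqn:var} give
\begin{equation}\label{eqn:key}
G(X)\ge\alpha\,\E\,Q(X-\xs).
\end{equation}
By Jensen's inequality and \eqref{eqn:eps}, it follows that
\begin{equation}\label{eqn:cons}
\Er(x)\le G(X),\qquad\E L(X)\le\frac\delta8\,G(X)+\varepsilon .
\end{equation}

\begin{lem}\label{lem:step}
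Let $0<\eta\le\delta/(8\kappa)$, and let $X$ have mean $x$. Let $s$ be either $\xs$ or a minimizer over $\M$ of
\[
\ell(s)=\langle Hx-y,Hs\rangle+\frac{\gamma+\eta\beta}{2}\,Q(s-x)+\psi(s).
\]
Let $X^+$ equal $s$ with probability $\eta$, independently of $X$, and equal $X$ otherwise. Then
\[
F(X^+)-F(X)\le\eta\Bigl[\E L(X)-\frac{3\delta}{8}\,G(X)\Bigr].
\]
\begin{proof}
Write $V=V(X)$, $G=G(X)$ and $S(s)=\E\,Q(s-X)\ge0$. By the first identity in \eqref{eqn:var},
\[
V(X^+)=(1-\eta)^2V+\eta(1-\eta)S(s)\le V+\eta\,\bigl(S(s)-2V\bigr)+\eta^2V .
\]
The mean of $X^+$ is $x+\eta(s-x)$. By Jensen's inequality and \eqref{eqn:U}, $\|H(s-x)\|^2\le\beta S(s)$. Therefore
\[
\frac{F(X^+)-F(X)}{\eta}\le\langle Hx-y,H(s-x)\rangle+\frac{\gamma+\eta\beta}{2}\,S(s)-\gamma V+\frac{\eta\gamma}{2}V+\psi(s)-\E\,\psi(X).
\]
Since $S(s)=Q(s-x)+V$, the right side differs from $\ell(s)$ by a term that does not depend on $s$. In either case, it is thus at most its value at $\xs$, which is
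\[
\E L(X)-G+\frac{\gamma+\eta\beta}{2}\,S(\xs)+\frac{\eta\gamma}{2}V .
\]
Now use $S(\xs)\le G/\alpha$ from \eqref{eqn:key}, together with $\gamma V\le G$. The coefficient of $G$ becomes
\[
-1+\frac{1+\rho+\eta\kappa}{2}+\frac\eta2\ \le\ -\frac\delta2+\eta\kappa\ \le\ -\frac{3\delta}{8}.\qedhere
\]
\end{proof}
\end{lem}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
(a) Let $\eta>0$ be small. Choose $X$ with mean $\xh$ and $F(X)\le D(\xh)+\eta^2$. Lemma~\ref{lem:step} with $s=\xs$ and \eqref{eqn:cons} give
\[
\frac{D(\xh+\eta(\xs-\xh))-D(\xh)}{\eta}\le\eta+\varepsilon-\frac\delta4\,\Er(\xh).
\]
The claim follows on letting $\eta\to0$.

(b) Let $X^0=x^0$, and obtain $X^{t+1}$ from $X^t$ as in Lemma~\ref{lem:step}, with $s=s^t$. Then $\E X^t=x^t$. Let $\Phi_t=F(X^t)-F(\xs)$. By the lemma, \eqref{eqn:FG} and \eqref{eqn:cons},
\[
\Phi_{t+1}-\Phi_t\le\eta\Bigl[-\frac\delta2\Phi_t-\frac\delta8G(X^t)+\Bigl(1-\frac\delta2\Bigr)\E L(X^t)\Bigr]\le\eta\Bigl[-\frac\delta2\Phi_t+\varepsilon\Bigr].
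\]
Since $q=1-\eta\delta/2$ and $\Phi_0\le F(x^0)$, we obtain $\Phi_t\le q^tF(x^0)+2\varepsilon/\delta$. On the other hand, \eqref{eqn:FG} and \eqref{eqn:cons} show that, for every $X$,
\begin{equation}\label{eqn:growth}
F(X)-F(\xs)\ge\tfrac38\,G(X)-\varepsilon .
\end{equation}
Hence $\Er(x^t)\le G(X^t)\le\frac83\bigl[q^tF(x^0)+3\varepsilon/\delta\bigr]$.

(c) If $\varepsilon=0$, then \eqref{eqn:growth} gives $D(x)\ge F(\xs)\ge D(\xs)$ for every $x$.
\end{proof}

We record two consequences. The first concerns an arbitrary closed set.

\begin{cor}\label{cor:proj}
Let $\M$ be closed, $K=I$ and $\psi=0$, and assume the hypotheses of Lemma~\ref{lem:maurey}. Then
\[
\|x^t-\xs\|^2\le\frac{3}{2\alpha}\,q^t\,\|y-Hx^0\|^2+\frac{16\kappa}{\alpha\delta^2}\,\|w\|^2 .
\]
If $w=0$, then $\xs$ is the only stationary point of $D$, and this is so for every $\gamma\in(0,2\alpha)$.
\begin{proof}
By \eqref{eqn:U}, $L(s)\le\sqrt\beta\,\|w\|\,\|s-\xs\|$, so that $\varepsilon\le2\kappa\|w\|^2/\delta$. For the last claim, note that \eqref{eqn:L} remains true if $\alpha$ is decreased or $\rho$ is increased. In this way $\alpha(1+\rho)$ can be given any value in $(0,2\alpha)$.
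\end{proof}
\end{cor}

The second concerns the unmodified penalty of \cite{BB}. It applies in particular to the limits of the forward-backward algorithm used there.

\begin{cor}\label{cor:BB}
Suppose $\alpha\|v\|^2\le\|Hv\|^2\le\beta\|v\|^2$ for all $v$ with at most $m+1$ non-zeros per group, where $\kappa<m+1$. Use the penalty \eqref{eqn:BB} with $\rho=(\kappa-1)/m$, $\gamma=\alpha(1+\rho)$ and $\lambda\ge\|H^Tw\|_\infty$. If $\xs\in\M_k$, every stationary point satisfies $\|\xh-\xs\|\le6\lambda\sqrt k/(\alpha\delta)$.
\begin{proof}
Use Prop.~\ref{prop:form}(a) and Lemma~\ref{lem:maurey}. We have
\[
L(s)\le\lambda\bigl(\|s-\xs\|_1+\|\xs\|_1-\|s\|_1\bigr)\le2\lambda\sqrt k\,\|s-\xs\|.
\]
Thus $\varepsilon\le8\lambda^2k/(\alpha\delta)$, and Thm.~\ref{thm:main}(a) applies.
\end{proof}
\end{cor}

\subsection{Sharpness of the Threshold}

The averaging in \eqref{eqn:alg} is needed. Take $\M=\{0,\pm1\}^2$, $H^TH=\mathrm{diag}(\alpha,\beta)$ and $y=0$, and run projected gradient descent from $(1,1)$ with a fixed step $\mu$. If $\mu\alpha<1/2$, the first coordinate never moves. If $\mu\beta>3/2$, the second coordinate alternates in sign. For $\kappa>3$, every step size fails in one of these two ways.

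The next result shows that no other use of the nearest-point map can improve on the threshold in Cor.~\ref{cor:proj}. Ties in that map are broken lexicographically.

\begin{thm}\label{thm:lower}
Let $m\ge1$ be an integer and let $\kappa>m+1$. There is $c>0$ such that, for infinitely many $p$, there are a matrix $H$, a vector $y\ne0$ and a family of models in $\R^p$ with the following properties.
\begin{enumerate}[(a)]
\item Each model is a finite union of lines through the origin and contains exactly one $\xs$ with $H\xs=y$. Every sum $v$ of $m+1$ of its elements satisfies $\kappa^{-1}\|v\|^2\le\|Hv\|^2\le\|v\|^2$.
\item Consider any randomized algorithm that knows $H$, $y$ and the family, and makes at most $e^{cp}$ adaptive calls to the nearest-point map of the model. For some model in the family, its output satisfies $\|\xh-\xs\|\ge c\|\xs\|$ with probability at least $1/2$.
\end{enumerate}
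\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}
\end{thm}

For $m=1$, this shows that the known condition $\kappa<2$, or a restricted isometry constant below $1/3$, is optimal among all such algorithms. The theorem is a worst-case statement over models. It does not exclude better thresholds for a particular model.

\section{Application I : Regression with Correlated Groups}\label{sec:reg}

\subsection{Formulation and Algorithm}

Let $H\in\R^{n\times p}$, $p\ge2$, have unit-norm columns $h_i$, divided into known groups with submatrices $H_g$. We take $\M=\M_k$, where $k$ is an upper bound on the sparsity, and
\[
\psi=\lambda\|\cdot\|_0,\qquad Q(v)=\sum_g\|H_gv^{(g)}\|^2 .
\]
The penalty is then \eqref{eqn:Pk}, with $K_{ij}=\langle h_i,h_j\rangle$ within each group. Our assumption on $H$ is that, for some integer $m$ with $\beta/\alpha<m+1$,
\begin{equation}\label{eqn:cross}
\alpha\sum_g\|H_gv^{(g)}\|^2\le\Bigl\|\sum_gH_gv^{(g)}\Bigr\|^2\le\beta\sum_g\|H_gv^{(g)}\|^2\quad\text{whenever }\|v\|_0\le(m+1)k .
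\end{equation}
This compares the responses of different groups and places no restriction on any single $H_g$. For instance, if the groups span orthogonal subspaces, it holds with $\alpha=\beta=1$, whatever the columns are. By Lemma~\ref{lem:maurey}, it implies stability with $\rho=(\kappa-1)/m$.

Since $Q(s)=\|s\|^2$ on $\M_k$, the algorithm becomes
\begin{equation}\label{eqn:algreg}
x^{t+1}=(1-\eta)\,x^t+\eta\,T\bigl(Kx^t+\mu H^T(y-Hx^t)\bigr).
\end{equation}
The threshold function $T$ keeps the entry of largest magnitude in each group, if that magnitude exceeds $\sqrt{2\mu\lambda}$. It then keeps the $k$ largest of the survivors. An iteration takes $O(np)$ operations.

\subsection{Error Bounds}

Let $\omega_i$ be the minimum of $1-\langle h_i,h_j\rangle^2$ over the other members $j$ of the group of $i$. Set $\omega_i=1$ if there are none.

\begin{thm}\label{thm:reg}
Assume \eqref{eqn:cross}, $\xs\in\M_k$ and $w\sim N(0,\sigma^2I)$ with $\sigma>0$. Use the parameters \eqref{eqn:par}, $x^0=0$ and $\lambda\ge18\,\kappa\sigma^2(\log p)/\delta$. The following hold with probability at least $1-3/p$.
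\begin{enumerate}[(a)]
\item Every stationary point $\xh$ and every iterate $x^t$ satisfy
\[
\|H(\xh-\xs)\|^2\le\frac{8\lambda\|\xs\|_0}{\delta},\qquad
\|H(x^t-\xs)\|^2\le\frac32\,q^t\|y\|^2+\frac{16\lambda\|\xs\|_0}{\delta}.
\]
\item Suppose also that $(\xs_i)^2\,\omega_i\ge128\lambda/(\alpha\delta)$ for every $i$ in the support of $\xs$. Let $x^o$ be the least squares fit on that support. Then $x^o$ has the same support as $\xs$ and is the only stationary point of $D$. The iterates converge to $x^o$ at a linear rate.
\end{enumerate}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}
\end{thm}

For fixed $\kappa$ and $\delta$ and the smallest allowed $\lambda$, the error in (a) is $O(\sigma^2\|\xs\|_0\log p)$. It is reached after logarithmically many iterations, however badly the $H_g$ are conditioned.

In the same regime, the condition in (b) is necessary up to a factor $O(\log p)$. Indeed, if $(\xs_i)^2\omega_i\le\sigma^2$, the component $\xs_ih_i$ can be replaced by its projection on another column of the group, or removed if the group has only one column. This moves the mean of $y$ by at most $\sigma$, so no method can tell the two supports apart reliably.

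The next result shows that \eqref{eqn:cross} can hold with far fewer rows than columns.

\begin{prop}\label{prop:gauss}
Let the rows of $H$, before the columns are normalized, be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has a positive diagonal. Let $\Sigma_B$ be the block diagonal part of $\Sigma$, and suppose $a\Sigma_B\preceq\Sigma\preceq b\Sigma_B$ with $a>0$. Set $m=\lceil18b/a\rceil$. If $n\ge400(m+1)k\log p$, then \eqref{eqn:cross} holds with $\alpha=a/3$, $\beta=3b$ and $\delta>1/2$, with probability at least $1-2e^{-n/400}$.
\begin{proof}
Condition \eqref{eqn:cross} is not affected by rescaling columns, so we work with the unnormalized matrix. The singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+\tau$ of $\sqrt n$ with probability at least $1-2e^{-\tau^2/2}$ \cite{DS}. Take $\tau=\sqrt n/10$ and $r\le(m+1)k\le n/100$, and use a union bound over at most $p^{(m+1)k}$ supports. With the stated probability,
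\[
\tfrac n2\,v^T\Sigma v\le\|Hv\|^2\le\tfrac{3n}2\,v^T\Sigma v\quad\text{whenever }\|v\|_0\le(m+1)k .
\]
Applying this to $v$ and to each $v^{(g)}$ gives \eqref{eqn:cross}. Finally, $\kappa=9b/a\le m/2$.
\end{proof}
\end{prop}

The diagonal blocks of $\Sigma$ may be singular. The algorithm needs $a$ and $b$, but not $\Sigma$.

\subsection{Comparison with the Lasso}

The Lasso has no such guarantee, even when $\kappa=1$. Take one group, with the $p=2M+1$ columns $e_0$ and $\cos\varphi\,e_0\pm\sin\varphi\,e_j$, $1\le j\le M$. Here $M\ge2$ and $\tan(\varphi/2)=M^{-1/2}$. Let $y=Ae_0+w$, with $A$ large enough for the given $w$.

For a weight $\lambda\le A/2$, the optimality conditions show that the Lasso residual $r$ has $r_0=\lambda$, and that $r_j$ is $w_j$ clipped to $\pm\lambda/\sqrt M$. Hence $\|r\|\le\sqrt2\lambda$, and the prediction error satisfies
\[
\|w-r\|\ge\max\bigl\{\lambda-|w_0|,\ \|w\|-\sqrt2\lambda\bigr\}\ge\frac{\|w\|-\sqrt2\,|w_0|}{1+\sqrt2}.
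\]
For larger weights, $\|r\|\ge A/2$, since $\|r\|$ is non-decreasing in $\lambda$. With Gaussian noise and large $A$, the squared error is thus at least of order $\sigma^2p$ for every weight. Thm.~\ref{thm:reg} gives $O(\sigma^2\log p)$.

\section{Application II : Deconvolution}\label{sec:dec}

\subsection{Formulation}

Fixed groups do not suit deconvolution on a fine grid, because two spikes on opposite sides of a boundary can almost cancel. We therefore impose isolation directly, as in \cite{HDC}.

Place the entries of $x\in\mathbb C^p$ at the points $t_j=j/p$ of the circle $\R/\mathbb Z$, and regard $\mathbb C^p$ as a real vector space. Write $\tilde x(\xi)=\sum_jx_je^{-2\pi\mathrm i\xi t_j}$. For an integer $f\ge2$, let
\[
(Hx)_\xi=h_\xi\,\tilde x(\xi),\qquad|\xi|\le f,\qquad0<h_-\le|h_\xi|\le h_+ .
\]
Modulation preserves supports, so this also covers any $2f+1$ consecutive frequencies in the pass-band of a band-pass wavelet.

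Let $\M$ consist of the vectors whose non-zeros are at least $\Delta$ apart on the circle, where $b=\Delta(f+1)>1$. By decreasing $\Delta$ we may assume $b\le3/2$. The condition $b>1$ cannot be weakened. If $p$ is a proper multiple of $f+1$, all shifts of a comb of $f+1$ equal, equispaced spikes give the same data.

Let $J=(-\Delta/2,\Delta/2)$. Let $u(t)=\Delta^{-1}(1+\cos(2\pi t/\Delta))$ on $J$, and $u=0$ elsewhere. We take $\psi=0$ and
\[
K_{ij}=(1_J*u)(t_i-t_j)+(b^2-1)\,\Delta\,(u*u)(t_i-t_j).
\]
Kernels of this type were used in \cite{Die,HK} to prove that the problem is well conditioned, and \eqref{eqn:sec} below is a version of their estimate. The matrix $K$ is indefinite in general.

On $\M$ we have $Q(s)=K_{11}\|s\|^2$. To carry out \eqref{eqn:thr}, we form $z=Kx^t+\mu H^*(y-Hx^t)$ and find a $\Delta$-separated set that maximizes $\sum|z_j|^2$. We then keep $z_j/K_{11}$ on that set. Dynamic programming does this in $O(p^2)$ operations.

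\subsection{Convergence}

\begin{thm}\label{thm:dec}
Let $1<b\le3/2$. For every grid size $p$, the operator $H$ is $(\alpha,\beta,0)$-stable with
\[
\alpha=\frac{h_-^2}{\Delta b^2},\qquad\beta=\frac{36\,h_+^2}{\Delta(b^2-1)},\qquad\kappa\le\frac{33}{b-1}\,\frac{h_+^2}{h_-^2}.
\]
For $\xs\in\M$, $x^0=0$ and the parameters \eqref{eqn:par},
\[
h_-^2\,(1-b^{-2})\,\|u*(x^t-\xs)\|_{L^2}^2\le\frac32\Bigl(1-\frac1{16\kappa}\Bigr)^t\|y\|^2+16\kappa\|w\|^2,
\]
where $u*v=\sum_jv_j\,u(\cdot-t_j)$. If $w=0$, then $\xs$ is the only stationary point and $x^t\to\xs$.
\begin{proof}
With $\zeta=\Delta\xi$, the Fourier coefficients of $u$ are
\[
\tilde u(\xi)=\frac{\sin\pi\zeta}{\pi\zeta(1-\zeta^2)}=\prod_{l\ge2}\Bigl(1-\frac{\zeta^2}{l^2}\Bigr),
\]
and those of $1_J$ are $\Delta(1-\zeta^2)\,\tilde u(\xi)$. Therefore
\[
Q(v)=\Delta\sum_{\xi\in\mathbb Z}(b^2-\Delta^2\xi^2)\,\tilde u(\xi)^2\,|\tilde v(\xi)|^2 .
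\]
The terms with $|\xi|\ge f+1$ are non-positive, and $|\tilde u|\le1$. So $\alpha Q(v)\le\|Hv\|^2$ for all $v$, which is \eqref{eqn:L} with $\rho=0$.

Now let $s,s'\in\M$, and write $K^0=1_J*u\ge0$. We have $K^0(0)=1$, and $K^0$ vanishes at distances of $\Delta$ or more. The translates of $J$ to the points of a $\Delta$-separated set are disjoint, and $\int u=1$. Hence the matrix $K^0(t_i-t_j)$, with $i$ in the support of $s$ and $j$ in the support of $s'$, has row and column sums at most one. Its operator norm is thus at most one. The contribution of $K^0$ to $Q(s-s')$ is then at least $\|s\|^2+\|s'\|^2-2\|s\|\|s'\|\ge0$. We obtain
\begin{equation}\label{eqn:sec}
Q(s-s')\ge(b^2-1)\,\Delta\,\|u*(s-s')\|_{L^2}^2 .
\end{equation}
For $|\xi|\le f$ we have $|\zeta|\le3/2$, and the product formula gives $\tilde u(\xi)\ge8/(15\pi)>1/6$. Parseval's identity now yields \eqref{eqn:U}. The bound on $\kappa$ follows from $b^2/(b+1)\le0.9$.

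As in Cor.~\ref{cor:proj}, $\varepsilon\le2\kappa\|w\|^2$. The error bound is Thm.~\ref{thm:main}(b), with $\nu^2$ given by the right side of \eqref{eqn:sec}.

Finally, $s-s'$ has at most $2f$ non-zeros, and any $2f$ columns of $H$ are linearly independent by the Vandermonde determinant. By \eqref{eqn:U}, a small multiple of the Euclidean norm is therefore also an admissible $\nu$. This gives the last claim.
\end{proof}
\end{thm}

Algebraic methods already reach essentially this spacing \cite{Moi}, and total variation minimization is known to succeed at spacing $1.26/f$ for large $f$ \cite{FG}. What Thm.~\ref{thm:dec} adds is global linear convergence of a thresholding iteration at every spacing above the limit. The contraction factor does not depend on the grid, the number of spikes or their amplitudes.

\section{Conclusion}\label{sec:conc}

We interpreted the penalty of \cite{BB} as a variance and used this to analyze its stationary points, for an arbitrary model and a quadratic form matched to the problem. Recovery from a nearest-point map is possible at a linear rate when $\kappa<m+1$. It can require exponentially many calls when $\kappa>m+1$. With one active variable per group, the matched penalty needs no condition on the correlations within groups.

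We have not settled the boundary case $\kappa=m+1$. The algorithm requires bounds on $\alpha$, $\beta$ and $\rho$, and an exact solution of \eqref{eqn:thr}. Adaptive parameters and approximate threshold functions are natural next steps.

\appendices

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

We hide the true signal behind decoys that are closer to almost any query. We use the standard fact that, for $u$ uniform on the unit sphere of $\R^d$ and a fixed unit vector $e$,
\begin{equation}\label{eqn:cap}
\mathbb P\bigl(|\langle e,u\rangle|>t\bigr)\le2e^{-dt^2/2}.
\end{equation}

\emph{Construction.} Fix a small $\tau\in(0,1/m)$. Let $d$ be large and let $d'=\lceil6d/\tau^2\rceil$. Write $\R^p=\R\times\R^{d'}\times\R^d$, and let $H$ delete the last block.

Let $\mathcal N$ be a $1$-net of the unit sphere of $\R^d$ with at most $3^d$ points. For every $b\in\R^d$, some $r\in\mathcal N$ satisfies $\langle b,r\rangle\ge\|b\|/2$.

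Let $N=\lceil1/\tau\rceil$. For each $r\in\mathcal N$, let $e_{r,0},\ldots,e_{r,N}\in\R^{d'}$ be unit vectors that form a regular simplex centered at the origin. They sum to zero, and their inner products equal $-1/N$. Rotate these simplices independently at random. By \eqref{eqn:cap}, the probability that two of the vectors have an inner product larger than $\tau$ in magnitude is at most $(N+1)^29^de^{-3d}$. This is less than one for large $d$. Fix a choice for which no such pair exists.

For a unit vector $u\in\R^d$, define
\[
\phi_{r,i}=(1/\tau,\ e_{r,i},\ \tau r),\qquad x_u=(1/\tau,\ 0,\ (1+\tau)u),\qquad y=(1/\tau,\ 0).
\]
Let $\mathcal L$ be the union of the lines spanned by the decoys $\phi_{r,i}$. The models are $\mathcal L_u=\mathcal L\cup\R x_u$. Note that $Hx_u=y$ and $\|\phi_{r,i}\|<\|x_u\|\le3/\tau$.

\emph{Proof of (a).} Let $v=a_0x_u+\sum_ja_j\phi_j$, where the $\phi_j$ are distinct decoys and at most $m+1$ coefficients are non-zero. Let $a$ be the vector of decoy coefficients. Set $A=a_0+\sum_ja_j$ and $R^2=A^2/\tau^2+\|a\|^2$. By Gershgorin's theorem,
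\[
\|Hv\|^2\ge(1-m\tau)R^2 .
\]
If $a_0\ne0$, at most $m$ decoys are present. Hence, in all cases,
\[
|a_0|\le|A|+\sqrt m\,\|a\|\le\sqrt{m+\tau^2}\,R .
\]
The last block of $v$ has norm at most $(1+\tau)|a_0|+\tau\sqrt{m+1}\,\|a\|$. Therefore
\[
\|v\|^2\le\Bigl[1+\frac{\bigl((1+\tau)\sqrt{m+\tau^2}+\tau\sqrt{m+1}\bigr)^2}{1-m\tau}\Bigr]\,\|Hv\|^2 .
\]
The bracket tends to $m+1$ as $\tau\to0$. We fix $\tau$ so that it is at most $\kappa$. The bound $\|Hv\|\le\|v\|$ is immediate. Applying the lower bound to differences shows that $x_u$ is the only element of $\mathcal L_u$ mapped to $y$.

\emph{Proof of (b).} Call $z=(z_0,z_1,z_2)$ uninformative if $|\langle z_2,u\rangle|\le\tau\|z_2\|/4$. We claim that such a $z$ has the same nearest points in $\mathcal L_u$ as in $\mathcal L$.

If $\langle z,x_u\rangle=0$, the projection of $z$ on $\R x_u$ is $0\in\mathcal L$, and the claim holds. Otherwise we may assume $\langle z,x_u\rangle>0$, by changing the sign of $z$. Choose $r$ with $\langle z_2,r\rangle\ge\|z_2\|/2$. Since the $e_{r,i}$ sum to zero, we can choose $i$ with $\langle z_1,e_{r,i}\rangle\ge0$. Then
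\[
\langle z,\phi_{r,i}\rangle\ge\frac{z_0}{\tau}+\frac{\tau\|z_2\|}{2}\ge\langle z,x_u\rangle>0 .
\]
Since $\|\phi_{r,i}\|<\|x_u\|$, the line through $\phi_{r,i}$ is strictly closer to $z$ than the line through $x_u$. This proves the claim.

Now draw $u$ uniformly. Fix the random choices of the algorithm, and run it with the nearest-point map of $\mathcal L$, stopping it after $n_0\le e^{cp}$ calls if necessary. Its queries and its output do not depend on $u$. By \eqref{eqn:cap}, they are all uninformative with probability at least
\[
1-2(n_0+1)\,e^{-d\tau^2/32}.
\]
Since $p=O(d/\tau^2)$, this is at least $1/2$ for small $c$ and large $d$.

On that event, the run with $\mathcal L_u$ is identical. The last block of the output is then at distance at least $\sqrt{1-\tau^2/16}\ge1/2$ from $(1+\tau)u$. Hence $\|\xh-x_u\|\ge\tau\|x_u\|/6$. Averaging over the random choices of the algorithm gives a $u$ for which this happens with probability at least $1/2$. Taking $c\le\tau/6$ completes the proof.

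\section{Proof of Thm.~\ref{thm:reg}}\label{app:reg}

Let $S$ be the support of $\xs$. For a set $A$ of indices, let $\Pi_A$ be the orthogonal projection on the span of the corresponding columns.

\begin{enumerate}[(a)]
\item A $\chi^2$ variable with at most $d$ degrees of freedom exceeds $2d+3t$ with probability at most $e^{-t}$ \cite{LM}. Take $d=|A|$ and $t=2|A|\log p$. Since $\sum_{d\ge1}\binom pdp^{-2d}\le2/p$, we have, with probability at least $1-2/p$,
\[
\|\Pi_Aw\|^2\le9\sigma^2|A|\log p\quad\text{for all }A .
\]
Let $s\in\M_k$ have support $A$. By \eqref{eqn:U}, $\langle w,H(s-\xs)\rangle\le\|\Pi_{A\cup S}w\|\sqrt{\beta Q(s-\xs)}$. Maximizing over the value of $Q(s-\xs)$, we find
\[
L(s)-\frac{\alpha\delta}{8}Q(s-\xs)\le\frac{2\kappa}{\delta}\|\Pi_{A\cup S}w\|^2+\lambda(|S|-|A|)\le2\lambda|S| .
\]
Thus $\varepsilon\le2\lambda|S|$, and the claim follows from Thm.~\ref{thm:main}.

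\item We apply Thm.~\ref{thm:main} with $x^o$ in place of $\xs$ and $w^o=(I-\Pi_S)w$ in place of $w$. We will show that $\varepsilon=0$.

Set $\vartheta=\alpha\delta/8$ and $\zeta=2\sigma\sqrt{\log p}$. Testing \eqref{eqn:cross} on a coordinate vector gives $\alpha\le1\le\beta$. It follows that $\zeta^2\le4\vartheta\lambda$. Testing it on vectors supported in $S$ gives $H_S^TH_S\succeq\alpha I$.

For $j\notin S$, let $d_j=(1-\langle h_i,h_j\rangle^2)^{1/2}$ if the group of $j$ contains some $i\in S$, and let $d_j=1$ otherwise. Then $\langle w^o,h_j\rangle$ is a centered Gaussian with variance at most $\sigma^2d_j^2$. For $i\in S$, $x^o_i-\xs_i$ is a centered Gaussian with variance at most $\sigma^2/\alpha$. By a union bound, with probability at least $1-1/p$,
\[
|\langle w^o,h_j\rangle|\le\zeta d_j\quad(j\notin S),\qquad|x^o_i-\xs_i|\le\zeta/\sqrt\alpha\le\zeta/\vartheta\quad(i\in S).
\]
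By hypothesis, $(\xs_i)^2\omega_i\ge16\lambda/\vartheta\ge4\zeta^2/\vartheta^2$. Therefore $|x^o_i|\ge|\xs_i|/2$, so that $x^o$ has support $S$, and
\begin{equation}\label{eqn:bmin}
(x^o_i)^2\,\omega_i\ge4\lambda/\vartheta\ge\zeta^2/\vartheta^2\quad(i\in S).
\end{equation}

Both $L(s)$ and $\vartheta Q(s-x^o)$ are sums over the groups, and $w^o$ is orthogonal to $h_i$ for $i\in S$. We compare the two sums term by term. In each group, $s$ is either zero or has a single non-zero $a$, at an index $j$.
\begin{itemize}
\item Suppose the group does not meet $S$. Its term in $L(s)$ is zero, or at most $\zeta|a|-\lambda\le\vartheta a^2$.
\item Suppose the group contains $i\in S$ and $s$ vanishes on it. The term is $\lambda\le\vartheta(x^o_i)^2$, by \eqref{eqn:bmin}.
\item Suppose the group contains $i\in S$ and $j=i$. The term is zero.
\item Suppose the group contains $i\in S$ and $j\ne i$. The term is at most $\zeta d_j|a|$. Projecting orthogonally to $h_i$, and then to $h_j$, gives $\|ah_j-x^o_ih_i\|\ge d_j\max(|a|,|x^o_i|)$. Hence, by \eqref{eqn:bmin},
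\[
\vartheta\,\|ah_j-x^o_ih_i\|^2\ge\vartheta\,d_j^2\,|a|\,|x^o_i|\ge\zeta d_j|a| .
\]
\end{itemize}
Thus $\varepsilon=0$.

The same projections give $Q(s-x^o)\ge\frac12\omega\|s-x^o\|^2$ on $\M_k$, where $\omega=\min_{i\in S}\omega_i>0$ (with $\omega=1$ if $S$ is empty). So we may take $\nu=\sqrt{\omega/2}\,\|\cdot\|$. By Thm.~\ref{thm:main}, $x^o$ is a global minimizer, there is no other stationary point, and $\|x^t-x^o\|^2\le3q^t\|y\|^2/(\alpha\omega)$.
\end{enumerate}

\end{document}
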